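# OPTIMAL CONVERGENCE RATE OF PROJECTED STOCHASTIC SUBGRADIENT ITERATES WITH UNKNOWN STRONG CONVEXITY CONSTANT

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper deals with minimizing a $c$-strongly convex, possibly nonsmooth function over a compact convex set of known diameter $D$, using unbiased subgradient estimates with second moments at most $B^2$. We present a randomized projected method that is given neither $c$ nor $B$. Its $t$th query point has mean squared error $\mathcal O(\Lambda B^2/(c^2t))$ and expected objective gap $\mathcal O(\Lambda B^2/(ct))$ for every $t$. Here $\Lambda$ grows like $\log\log Q/\log\log\log Q$ with $Q=\min\{t,B/(cD)\}$, so the rate is $\mathcal O(t^{-1})$ on each fixed problem. We also prove that, in dimension at least $(\log Q)^2$, this factor is unavoidable in the worst case for the query points of any method that sees only the subgradient estimates.

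*Key words and phrases.* conjugate gradient-like direction, price of adaptivity, projected stochastic subgradient method.

## 1. Introduction

The subject of this paper is the following problem.

**Problem 1.1.** Let $X\subset\mathbb R^n$ be a compact convex set with diameter $D>0$. Then

$$\text{minimize } f(w):=\mathbb E[F(w,\xi)]\ \text{ subject to } w\in X,$$

where $f$ is convex and there are $w^\star\in X$ and $c>0$ such that

$$\Delta(w):=f(w)-f(w^\star)\ge \frac c2\|w-w^\star\|^2\quad(w\in X).\tag{1.1}$$

Every continuous $c$-strongly convex function satisfies (1.1). We use the same oracle conditions as Sekine and Iiduka [13]:

- (i) The samples $\xi_0,\xi_1,\dots$ are independent copies of $\xi$.
- (ii) At $w\in X$, the oracle returns $\mathsf G(w,\xi)$, where $\mathsf g(w):=\mathbb E[\mathsf G(w,\xi)]\in\partial f(w)$.
- (iii) $\mathbb E[\|\mathsf G(w,\xi)\|^2]\le B^2$ for all $w\in X$.

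A *method* chooses each *iterate* $w_t\in X$ as a measurable function of a random seed and the earlier answers, and then receives $\mathsf G(w_t,\xi_t)$. Thus the iterates are exactly the query points. Their quality matters in online learning and sequential experiments, where every query is a decision that is carried out.

Sekine and Iiduka studied the method with the conjugate gradient-like direction

$$\mathsf d_t:=-\mathsf G(w_{t-1},\xi_{t-1})+\beta_t\mathsf d_{t-1},\qquad w_t:=P_X(w_{t-1}+\gamma_t\mathsf d_t).\tag{1.2}$$

For $c$-strongly convex $f$, $\gamma_t=2/(c(t+1))$, and $0\le\beta_t\le1/t$, they obtained $\mathbb E[\|w_t-w^\star\|^2]=\mathcal O(1/t)$ [13, Theorem 3.1]. The classical method ($\beta_t=0$, $\gamma_t=1/(ct)$) satisfies the bound $4B^2/(c^2t)$ [12]. For the objective gap of its iterates, the best dimension-free anytime rate with predetermined step sizes is $(\log t)/t$ [3]. The step sizes above require $c$, and overestimating $c$ can destroy the rate [10, Section 2.1].

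Several methods work without $c$. Lai and Robbins [9] obtained asymptotic results in one dimension by estimating the slope at the root. Juditsky and Nesterov [8] attained the optimal rate up to a logarithm of the number of oracle calls. For bounded oracles, Carmon and Hinder [1, Theorem 4] reduced the loss to double-logarithmic factors. These last two results concern a final output. Universal online methods [14, 15] do control the query points, but their regret bounds assume bounded gradients and give an average gap of order $(\log t)/t$. Lower bounds for adapting to an unknown distance or gradient bound appear in [2]. A related question, whether good methods must query bad points, is raised in [6].

We determine what it costs to remove the knowledge of $c$ from the guarantee of [13] for all iterates. Put

$$\kappa:=\frac{B}{cD},\qquad \ell(Q):=3+\log\log(3+Q),\qquad \Lambda(Q):=\frac{\ell(Q)}{\log\ell(Q)}.$$

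Under (i)–(iii), our randomized method satisfies

$$\frac c2\,\mathbb E\big[\|w_t-w^\star\|^2\big]\le\mathbb E[\Delta(w_t)]\le C\,\Lambda(\min\{\kappa,t\})\,\frac{B^2}{ct}\quad(t\ge1),\tag{1.3}$$

where $C$ is an absolute constant (Theorem 3.1). It needs neither $c$, nor $B$, nor a horizon. The $\mathcal O(1/t)$ rate of [13] therefore holds without these constants, and it holds for the objective gap as well.

Theorem 4.1 shows that the factor $\Lambda$ is optimal in the worst case. That lower bound uses dimension at least $(\log Q)^2$ and unbounded noise satisfying (iii). It concerns query points, and does not apply to estimates that are reported without being queried.

Like (1.2), the method uses directions $-\mathsf G+\beta\mathsf d$. Here, however, $\mathsf d$ is the frozen average direction of an earlier run and $\beta$ is large. This amplification lets short runs detect that the search radius is too small.

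The other ingredients are adapted from earlier work: AdaGrad step sizes [4], epochs of doubling length [7, 8], the distance traveled as a guide to the step size [1], and backtracking walks from noisy search [5].

Section 2 collects the preliminaries. Section 3 states the method and proves (1.3). Section 4 proves the lower bound, and Section 5 concludes.

## 2. Mathematical preliminaries

The letter $C$ denotes absolute constants that may change from line to line, and $C_p$ depends only on $p$. We write $|Z|_p:=(\mathbb E\|Z\|^p)^{1/p}$, and $P_Y$ is the metric projection onto $Y$.

By (ii) and (iii), $f$ is $B$-Lipschitz on $X$. Together with (1.1), this gives

$$D\le 4B/c,\qquad \Delta(w)\le\min\{2B^2/c,\;BD\}\quad(w\in X).\tag{2.1}$$

For $x\in X$ and $r>0$, define the *slope*

$$S(x,r):=\frac1r\max\{f(x)-f(w): w\in X,\ \|w-x\|\le r\}\in[0,B].$$

Convexity implies

$$f(x)-f(w)\le S(x,r)\max\{r,\|w-x\|\}\quad(w\in X).\tag{2.2}$$

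In particular, $S(x,\cdot)$ is nonincreasing.

**Proposition 2.1** [11, Theorem 4.1]. *If $(\eta_i)$ is a finite martingale difference sequence in a Hilbert space and $p\ge2$, then*

$$\Big|\sum_i\eta_i\Big|_p\le C_p\Big(\Big|\big(\textstyle\sum_i\mathbb E[\|\eta_i\|^2\mid\mathcal F_{i-1}]\big)^{1/2}\Big|_p+\big|\max_i\|\eta_i\|\big|_p\Big).$$

Our building block is $\mathrm{Run}(x,r,N,v)$, where $x\in X$, $r>0$, $N\ge1$, and $v\in\mathbb R^n$. Put $Y:=\{w\in X:\|w-x\|\le r\}$ and $u_0:=x$. For $i=1,\dots,N$, obtain a fresh answer $\mathsf G_i$ at $u_{i-1}$ and set

$$V_i:=\sum_{h\le i}\|\mathsf G_h\|^2,\qquad u_i:=P_Y\Big(u_{i-1}+\frac r{\sqrt{V_i}}(-\mathsf G_i+v)\Big).$$

If $V_i=0$, let $u_i$ be the maximizer of $\langle v,\cdot\rangle$ on $Y$ nearest to $u_{i-1}$. The output is

$$y:=\frac1N\sum_{i=1}^Nu_i,\qquad \mathsf d:=-\frac1N\sum_{i=1}^N\mathsf G_i.$$

For the analysis, put $\eta_i:=\mathsf G_i-\mathsf g(u_{i-1})$ and $\bar f:=N^{-1}\sum_i f(u_{i-1})$. The *error* of the run is $e:=e'+e''$, where

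$$e':=\frac{3\sqrt{V_N}}N,\qquad e'':=\frac1N\Big(B+\Big\|\sum_i\eta_i\Big\|+\frac1r\Big|\sum_i\langle\eta_i,u_{i-1}-x\rangle\Big|\Big).$$

**Proposition 2.2.** *For all $w\in Y$,*

$$\max\{f(y),\bar f\}-f(w)\le\langle v,y-w\rangle+re.\tag{2.3}$$

*If $v=0$, then, for all $w\in X$,*

$$f(y)-f(w)\le\langle\mathsf d,w-y\rangle+e(r+\|w-y\|),\tag{2.4}$$

$$\langle\mathsf d,w-y\rangle\le S(x,r)\|w-y\|+e(r+\|w-y\|).\tag{2.5}$$

*Proof.* Let $H(w):=N^{-1}\sum_i\langle\mathsf G_i,u_{i-1}-w\rangle$, an affine function with gradient $\mathsf d$. For $w\in Y$, the optimality condition for $u_i$ and Young's inequality give, with $0/0:=0$,

$$\langle\mathsf G_i,u_{i-1}-w\rangle-\langle v,u_i-w\rangle\le\frac{\sqrt{V_i}}{2r}\big(\|u_{i-1}-w\|^2-\|u_i-w\|^2\big)+\frac{r\|\mathsf G_i\|^2}{2\sqrt{V_i}}.$$

We sum over $i$, using $\operatorname{diam}Y\le2r$ and $\sum_i\|\mathsf G_i\|^2/\sqrt{V_i}\le2\sqrt{V_N}$. This yields

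$$H(w)\le\langle v,y-w\rangle+re'\quad(w\in Y).\tag{2.6}$$

Convexity and Lipschitz continuity give $f(y)\le\bar f+Br/N$. Hence the subgradient inequality implies

$$\max\{f(y),\bar f\}-f(w)\le H(w)+e''\max\{r,\|w-x\|\}\quad(w\in X).\tag{2.7}$$

Together, these inequalities prove (2.3).

Now let $v=0$ and $b:=\|w-y\|$, so that $\|w-x\|\le r+b$. By (2.6), $H(w)=H(y)+\langle\mathsf d,w-y\rangle\le re'+\langle\mathsf d,w-y\rangle$. Thus (2.7) gives (2.4).

Applying (2.7) at $y$ and at $x$ shows that $H(y)\ge-re''$ and $H(x)\ge-r(S(x,r)+e'')$. The point $(rw+bx)/(r+b)$ lies in $Y$, so (2.6) gives $rH(w)+bH(x)\le(r+b)re'$. Therefore,

$$H(w)-H(y)\le(r+b)e'+b(S(x,r)+e'')+re'',$$

which is (2.5). □

**Proposition 2.3.** *The error of a run satisfies $|e|_2\le6B/\sqrt N$. If two independent runs have the same input, then the error of the one with smaller $V_N$ (the first in a tie) satisfies $|e|_3\le CB/\sqrt N$.*

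*Proof.* The first claim follows from (iii) and the orthogonality of martingale differences.

For the second, let $\lambda\ge1$ and $b:=\lambda^{4/5}B\sqrt N$. By Markov's inequality, both runs have $V_N>b^2$ with probability at most $\lambda^{-16/5}$. In either run, put

$$\mathsf G_i':=\mathsf G_i\mathbf 1\{\|\mathsf G_i\|\le b\},\qquad\eta_i':=\mathsf G_i'-\mathbb E[\mathsf G_i'\mid\mathcal F_{i-1}].$$

On $\{V_N\le b^2\}$ we have $\mathsf G_i'=\mathsf G_i$, and hence $\|\eta_i-\eta_i'\|\le B^2/b\le B/\sqrt N$.

The martingales $\sum_i\eta_i'$ and $r^{-1}\sum_i\langle\eta_i',u_{i-1}-x\rangle$ have increments bounded by $2b$ and total conditional variance at most $b^2$. By Proposition 2.1 with $p=16$, each exceeds $\lambda B\sqrt N$ in norm with probability at most $C\lambda^{-16/5}$. The selected run thus satisfies $\mathbb P(e>8\lambda B/\sqrt N)\le C\lambda^{-16/5}$. Since $16/5>3$, the claim follows. □

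## 3. Convergence rate analysis of proposed method

Let $m_j:=16\lceil\log_2(2j)\rceil$, so that $16\le m_j\le m_{j+1}\le m_j+16\le2m_j$.

**Algorithm 3.1.** Choose $x_{20}\in X$ and put $r_{20}:=D$. Epoch $k=20,21,\dots$ has three steps.

1. Perform $\mathrm{Run}(x_k,r_k,2^k,0)$ twice. Let $(x_{k+1},\mathsf d)$ be the output of the run with smaller $V_N$. For the rest of the epoch, a *test* $(\rho,j,m)$ with *base radius* $\rho$ means
$$\mathrm{Run}\big(x_{k+1},\ j\rho,\ \lceil2^k/(j^2m)\rceil,\ jm^{1/4}\mathsf d\big).$$
The test is *long* if its output point is at distance at least $j\rho/8$ from $x_{k+1}$, and *short* otherwise.

2. Put $\rho_j:=2^{j-1}\max\{r_k/4,\,2^{-k/2}D\}$. At level $j=1,2,\dots$, perform $m_j$ tests $(\rho_j,j,m_j)$. Stop after the first level $J$ at which at least half of the tests are short. Put $M_k:=m_J$.

3. Put $\rho_1':=\rho_J$. For $i=1,\dots,M_k$, perform one test $(\rho_i',1,M_k)$. Set $\rho'_{i+1}:=2\rho_i'$ if it is long, and $\rho'_{i+1}:=\max\{\rho_J,\rho_i'/2\}$ otherwise. Put $r_{k+1}:=\max_{i\le M_k}\rho_i'$.

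*Timing.* Draw $U$ uniformly from $[0,1/20]$ once, at the start. Let $q_1,q_2,\dots$ be the query points of the above runs, in order. The *mark* of a query is $16$ in Step 1 and $m$ in a test $(\rho,j,m)$. If $q_l$ belongs to epoch $k$ and has mark $m$, put

$$\Theta_l(U):=2^km^U+\sum_{20\le i<k}2^iM_i^U,\qquad\theta_l:=l+\lfloor\Theta_l(U)\rfloor,$$

with $\theta_0:=-1$. Set $w_{\theta_l}:=q_l$. At the idle times $\theta_{l-1}<t<\theta_l$, set $w_t:=x_k$ and discard the answer.

Step 2 locates a suitable radius up to a factor $J$, and Step 3 refines it. A large increase of the radius is expensive, and the random timing spreads this expense over many values of $t$.

Marks do not decrease within an epoch. Hence $\theta_l$ is strictly increasing, and it is known once $q_{l-1}$ has been answered. A test with $\rho>8D$ is short, so $J\le k$. Every test therefore has $j^2m\le16k^3\le2^k$ and length at most $2^{k+1}/(j^2m)$. It follows that the runs of epoch $k$ make at most $8\cdot2^k$ queries.

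**Theorem 3.1.** *Suppose that the conditions of Problem 1.1 and* (i)–(iii) *hold. There is an absolute constant $C$ such that the iterates of Algorithm 3.1 satisfy the following for all $t\ge1$, where expectations are over the samples and $U$.*

(a) $\displaystyle\mathbb E[f(w_t)]-f(w^\star)\le C\,\Lambda(\min\{\kappa,t\})\,\frac{B^2}{ct}$.

(b) $\displaystyle\mathbb E\big[\|w_t-w^\star\|^2\big]\le 2C\,\Lambda(\min\{\kappa,t\})\,\frac{B^2}{c^2t}$.

The proof uses four lemmas. The algorithm commutes with rescaling of $f$ and of $X$, so we assume that $B=c=1$. Then $D=1/\kappa\le4$. Each $\theta_l$ is determined by $U$ and earlier answers, so the samples $\xi_{\theta_l}$ are independent copies of $\xi$ and are independent of $U$. Thus Steps 1–3 are independent of $U$.

Let $e_k$ be the error of the run selected in Step 1, and put

$$L:=\ell(\kappa),\quad\epsilon_k:=2^{-k/2},\quad\sigma_k:=S(x_k,r_k)+400e_k,\quad s_k:=\frac{\sigma_k}{\epsilon_k},\quad a_k:=\frac{r_k}{\epsilon_k}.$$

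Within epoch $k$, write $y:=x_{k+1}$, $\sigma:=\sigma_k$, and

$$\tau(m):=m^{1/4}\sigma+m^{1/2}\epsilon_k.$$

Since $r_k\le4\rho_1$, (2.4) and (2.5) imply that, for all $w\in X$,

$$f(y)-f(w)\le\langle\mathsf d,w-y\rangle+0.01\sigma(\rho_1+\|w-y\|),\tag{3.1}$$

$$\max\{f(y)-f(w),\ \langle\mathsf d,w-y\rangle\}\le\sigma(1.02\|w-y\|+0.02\rho_1).\tag{3.2}$$

Call a radius $R$ *steep* if $S(y,R)>\sigma/4$. Any radius below a steep radius is steep.

**Lemma 3.2.** *Conditionally on the history before it, a test $(\rho,j,m)$ of length $N$ in epoch $k$ has the following properties.*

(a) *If $j\rho$ is steep, the test is short with probability at most $C\sqrt m/s_k^2$.*

(b) *There is an absolute constant $A$ such that, if $\rho\ge A\tau(m)$, the test is long with probability at most $2^{-23}$.*

(c) *The expected sum of $\Delta$ over its query points is at most $N\Delta(y)+12\cdot2^k\rho\,\tau(m)/m$.*

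*Proof.* Put $R:=j\rho\ge\rho_1$ and $\beta:=jm^{1/4}\ge1$. Let $z$ be the output point and $e$ the error of the test. Proposition 2.3 gives $|e|_2\le6j\sqrt m\,\epsilon_k$ conditionally.

(a) Choose $w\in X$ with $\|w-y\|\le R$ and $f(y)-f(w)>\sigma R/4$. Define $\Phi(u):=f(y)-f(u)+\beta\langle\mathsf d,u-y\rangle$. By (3.1), (2.3), and (3.2), in this order,

$$0.23(1+\beta)\sigma R\le\Phi(w)\le\Phi(z)+Re\le(1+\beta)\sigma(1.02\|z-y\|+0.02R)+Re.$$

If $e\le0.01\beta\sigma$, then $1.02\|z-y\|\ge0.2R$ and the test is long. Chebyshev's inequality proves (a).

(c) By (2.3) at the center $y$ and by (3.2), both $\Delta(z)$ and the average of $\Delta$ over the query points are at most

$$\Delta(y)+(2\beta\sigma+e)R.\tag{3.3}$$

Take expectations and use $N\le2^{k+1}/(j^2m)$.

(b) If the test is long, then $\mu:=\max\{\|y-w^\star\|,\|z-w^\star\|\}\ge R/16$. From (1.1), (3.2), and (3.3),

$$\mu^2/2\le1.02\sigma\mu+(3\beta\sigma+e)R\le50(\beta\sigma+e)\mu.$$

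Thus $\rho\le1600(m^{1/4}\sigma+e/j)$. The right side has conditional mean at most $9600\tau(m)$, so Markov's inequality applies. □

Let $\mathbb P_k$ and $\mathbb E_k$ denote conditioning on the history through Step 1 of epoch $k$. Let $j^*$ be the least $j\ge1$ with $\rho_j\ge A\tau(m_j)$. It is determined by this history. Put

$$\rho^*:=\rho_{j^*},\qquad m^*:=m_{j^*},\qquad I:=\max\{J-j^*,0\},\qquad\phi(m):=\frac{\tau(m)}{\log m},$$

$$\Gamma_k:=2^k\sum_{\text{tests of epoch }k}\frac{\rho\,\phi(m)}{m},\qquad W_k:=2^k\phi(m^*)\min\{r_{k+1},\rho^*\}.$$

**Lemma 3.3.** *The following hold in every epoch.*

(a) *$m^*\le C(L+\log(1+s_k))$, $M_k\le m^*+16I$, and $\mathbb P_k(I\ge i)\le2^{-22i}$ for integers $i\ge0$. If $j^*>1$, then $\rho^*\le2A\tau(m^*)$.*

(b) *$\mathbb E_k[r_{k+1}^{20}]\le4m^*(\rho^*)^{20}$.*

(c) *$\Gamma_k\le Ca_{k+1}(1+s_k)\sqrt{M_k}$ and $\mathbb E_k[\Gamma_k]\le C\,\mathbb E_k[W_k]$.*

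(d) *There is an absolute constant $C_0\ge1$ such that $s_k\ge C_0L^{1/4}$ implies $\mathbb P_k(r_{k+1}\text{ is steep})\le Cs_k^{-4}$.*

*Proof.* (a) If $j^*=1$, then $m^*=16$. Otherwise put $j:=j^*-1$. Minimality gives $\rho^*=2\rho_j\le2A\tau(m^*)$ and

$$2^{j-1}/\kappa\le\rho_j/\epsilon_k\le A\sqrt{m_j}\,(1+s_k).$$

Since $m_j\le C2^j$, we obtain $2^{j/2}\le C\kappa(1+s_k)$, which yields the bound on $m^*$. The bound on $M_k$ follows from $m_{j+1}\le m_j+16$.

Because $\tau(m_{j+1})\le2\tau(m_j)$, we have $\rho_j\ge A\tau(m_j)$ for every $j\ge j^*$. By Lemma 3.2(b) and Markov's inequality, each such level is passed with conditional probability at most $2^{-22}$. This proves the tail bound. In particular, $\mathbb E_k[2^{21I}]\le2$.

(b) Condition also on Step 2. Put $\bar\rho:=2^I\rho^*$, so that $\bar\rho\ge\max\{\rho_J,A\tau(M_k)\}$. Let $Y_i:=\max\{1,\rho_i'/\bar\rho\}^{20}$, so that $Y_1=1$.

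All base radii are $\rho_1$ times a power of two. Hence $\rho_i'<\bar\rho$ implies $Y_{i+1}=1$. If $\rho_i'\ge\bar\rho$, Lemma 3.2(b) applies. In both cases,

$$\mathbb E[Y_{i+1}\mid\text{history before test }i]\le1+(2^{-20}+2^{-3})Y_i\le1+Y_i/2.\tag{3.4}$$

Thus every $Y_i$ has conditional mean at most $2$. Since $r_{k+1}^{20}\le\bar\rho^{20}\sum_{i\le M_k}Y_i$ and $M_k\le2^Im^*$, we get

$$\mathbb E_k[r_{k+1}^{20}]\le2m^*(\rho^*)^{20}\,\mathbb E_k[2^{21I}]\le4m^*(\rho^*)^{20}.$$

(c) We have $\phi(m)\le C\phi(m')$ whenever $16\le m\le m'$. Let $\rho_{\rm av}\in[\rho_J,r_{k+1}]$ be the average base radius in Step 3. Summing the geometric series from Step 2 gives

$$\Gamma_k\le C2^k\phi(M_k)\rho_{\rm av}\le C2^k\phi(m^*)\,2^I\rho_{\rm av}.$$

The first inequality proves the first claim.

On $\{r_{k+1}<\rho^*\}$, we have $I=0$ and $2^I\rho_{\rm av}\le r_{k+1}$. The complementary event is that some test has base radius exactly $\rho^*$. On this event, condition on the history just before the first such test.

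If that test is in Step 2, the proofs of the tail bound for $I$ and of (3.4) apply unchanged. If it is in Step 3, then $I=0$ and $Y_i=1$ up to and including that test, and (3.4) applies afterwards. In either case, the conditional mean of $2^I\rho_{\rm av}$ is at most $4\rho^*$. Therefore $\mathbb E_k[2^I\rho_{\rm av}]\le4\,\mathbb E_k[\min\{r_{k+1},\rho^*\}]$, which proves the second claim.

(d) Call a test $(\rho,j,m)$ *wrong* if $j\rho$ is steep and the test is short. Suppose that $r_{k+1}$ is steep.

If $J\rho_J$ is steep, at least half of the tests at level $J$ are wrong. Otherwise, every radius in Step 3 is steep and smaller than $J\rho_J$. The number $h$ of short tests among the first $m_J-1$ tests of Step 3 then satisfies

$$m_J-1-2h<\log_2J\le m_J/16,$$

so $h\ge m_J/4$. In both cases, level $J$ or Step 3 contains at least $m_J/4$ wrong tests.

By Lemma 3.2(a), a test with mark $m$ is wrong with conditional probability at most $p_m:=C\sqrt m/s_k^2$. Choose an absolute $\vartheta>0$ such that $m\le\vartheta s_k^4$ implies $p_m\le2^{-16}$. For such $m$, a batch of $m$ tests contains $m/4$ wrong ones with probability at most

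$$2^mp_m^{m/4}\le2^{-m}p_m^{m/8}\le2^{-m}p_m^2\le Cm2^{-m}s_k^{-4}.$$

Since $\sum_jm_j2^{-m_j}<\infty$, a union bound gives

$$\mathbb P_k(r_{k+1}\text{ is steep})\le Cs_k^{-4}+\mathbb P_k(M_k>\vartheta s_k^4).$$

For $C_0$ large enough, (a) gives $m^*\le\vartheta s_k^4/2$. The last probability is then at most $\mathbb P_k(32I>\vartheta s_k^4)\le Cs_k^{-4}$. □

**Lemma 3.4.** *There are random variables $Z_k\ge1$ with $|Z_k|_3\le C$ and $s_k\le4C_0L^{1/4}+Z_k$. Moreover, with $\delta_k:=2^k\Delta(x_k)$,*

$$|M_k|_p\le C_pL\quad(p\ge1),\qquad|a_k|_2\le CL^{11/20},\qquad|\delta_k|_{6/5}\le CL^{4/5}.$$

*Proof.* Since $r_{k+1}\ge\rho_1$, (3.2) gives $S(x_{k+1},r_{k+1})\le1.04\sigma_k$. This slope is at most $\sigma_k/4$ unless $r_{k+1}$ is steep. Hence

$$s_{k+1}\le\frac{s_k}2+2C_0L^{1/4}+\chi_k,$$

where

$$\chi_k:=2s_k\mathbf 1\{s_k\ge C_0L^{1/4},\ r_{k+1}\text{ steep}\}+400e_{k+1}/\epsilon_{k+1}.$$

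Lemma 3.3(d) and Proposition 2.3 give $|\chi_k|_3\le C$. Also $|s_{20}|_3\le C$. Unrolling the recursion proves the first claim.

By Lemma 3.3(a),

$$m^*\le C(L+\log Z_k)\le CLZ_k.\tag{3.5}$$

The first of these inequalities and the tail bound for $I$ give $|M_k|_p\le C_pL$.

Next apply Lemma 3.3(b), treating $j^*=1$ and $j^*>1$ separately:

$$(\mathbb E_k[r_{k+1}^2])^{1/2}\le2\rho_1+C(m^*)^{1/20}\tau(m^*)\le\frac{r_k}2+CL^{11/20}Z_k^{13/10}\epsilon_k.$$

Thus $|a_{k+1}|_2\le2^{-1/2}|a_k|_2+CL^{11/20}$. As $a_{20}\le2^{12}$, the bound on $a_k$ follows.

Finally, (1.1) and (2.2) give $\delta_k\le s_ka_k+2s_k^2$. Hölder's inequality completes the proof. □

The next lemma shows that only a large upward jump of the radius is expensive.

**Lemma 3.5.** *Let $E_k:=\{a_k<1/L,\ a_{k+1}\ge1\}$. Then*

$$\mathbb E[\Gamma_k]\le CL^{4/5}+C\frac L{\log L}\,\mathbb P(E_k).$$

*If $0<k'-k\le1+\log_4L$, then $E_k$ and $E_{k'}$ are disjoint.*

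*Proof.* By Lemma 3.3(c), it suffices to bound $\mathbb E[W_k]$. On $\{j^*=1\}$ we have $W_k\le C(1+s_k)(1+a_k)$, whose mean is at most $CL^{4/5}$.

On $\{j^*>1\}$, Lemma 3.3(a) gives

$$W_k\le C\big(\sqrt{m^*}\,s_k^2+m^*\big).\tag{3.6}$$

If $Z_k>L^{1/4}$, then $s_k\le CZ_k$ and $L\le\sqrt L\,Z_k^2$. By (3.5) and (3.6), $W_k\le C\sqrt L\,Z_k^3$, whose mean is at most $C\sqrt L$.

It remains to consider $j^*>1$ and $Z_k\le L^{1/4}$. Here $s_k\le CL^{1/4}$, $m^*\le CL$, and $\rho^*\le C\sqrt L\,\epsilon_k$.

- If $a_k\ge1/L$, then $2^{j^*-1}=\rho^*/\rho_1\le CL^{3/2}$. Hence $m^*\le C\log L$, and (3.6) gives $W_k\le C\sqrt{L\log L}$.
- If $a_k<1/L$, we use $\phi(m^*)\le C\epsilon_k\sqrt L/\log L$ to obtain
$$W_k\le\frac{C\sqrt L}{\log L}\min\{a_{k+1},\sqrt L\}\le C\sqrt L+\frac{CL}{\log L}\mathbf 1_{E_k}.$$

This proves the inequality.

We always have $a_{i+1}\ge a_i/4$. On $E_k$, therefore, $a_{k'}\ge4^{-(k'-k-1)}\ge1/L$, which excludes $E_{k'}$. □

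*Proof of Theorem 3.1.* Part (b) follows from (a) and (1.1). By (2.1), part (a) is immediate when $t\le\kappa$ or $t<2^{20}$. It thus suffices to prove $t\,\mathbb E[\Delta(w_t)]\le CL/\log L$ for $t\ge2^{20}$.

Condition on Steps 1–3 of all epochs, so that only $U$ is random. Let $q_l$ have epoch $k$ and mark $m$. The terms of $\Theta_l(U)$ with $M_i<m$ sum to at most $2^km^U$, so they make up at most half of $\Theta_l(U)$. Consequently,

$$\frac{d}{dU}\Theta_l(U)\ge\tfrac12\Theta_l(U)\log m.$$

Also $l\le16\cdot2^k$, so $\theta_l\le17\Theta_l(U)$. The event $\theta_l=t$ confines $\Theta_l(U)$ to an interval of length one. It therefore has conditional probability at most

$$\frac{C}{t\log m}\,\mathbf 1\{2^k\le t\le17\Theta_l(1/20)\}.\tag{3.7}$$

The quantity (3.7) is constant during a run and is known when the run starts. When taking expectations, we may thus replace the sum of $\Delta$ over a run by its conditional mean. For tests, this mean is bounded by Lemma 3.2(c). For a run in Step 1, (2.3) and Proposition 2.3 bound it by $\delta_k+6a_k$.

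Put $T_k:=17\sum_{20\le i\le k}2^iM_i^{1/20}$ and $\lambda_k:=t/2^k$. Both the indicator in (3.7) and the event that $t$ is an idle time of epoch $k$ require $\lambda_k\ge1/2$ and $t\le T_k$. Adding the contributions of runs and idle times gives

$$t\,\mathbb E[\Delta(w_t)]\le C\sum_{k\ge20:\ \lambda_k\ge1/2}\mathbb E\big[\mathbf 1\{t\le T_k\}\,\Psi_k\big],\tag{3.8}$$

where $\Psi_k:=\lambda_k\delta_k+\delta_{k+1}+a_k+\Gamma_k$.

First consider the indices with $1/2\le\lambda_k\le L^{1/10}$. Any two of them differ by at most $1+\frac1{10}\log_2L$, so their events $E_k$ are disjoint. By Lemmas 3.4 and 3.5, these indices contribute at most

$$CL^{4/5}\sum\lambda_k+\frac{CL}{\log L}\le CL^{9/10}+\frac{CL}{\log L}\le\frac{CL}{\log L}.$$

Now suppose that $\lambda_k>L^{1/10}$. Lemma 3.4 gives $|T_k|_{360}\le C2^kL^{1/20}$, so

$$\mathbb P(t\le T_k)\le C(L^{1/20}/\lambda_k)^{360}\le C\lambda_k^{-180}.$$

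By Lemma 3.3(c) and Hölder's inequality,

$$|\Gamma_k|_{12/11}\le C\,|a_{k+1}|_2\,|1+s_k|_3\,\big|\sqrt{M_k}\big|_{12}\le CL^{13/10}.$$

Hence $|\Psi_k|_{12/11}\le C\lambda_kL^{13/10}\le C\lambda_k^{14}$. Applying Hölder's inequality again bounds the $k$th term of (3.8) by $C\lambda_k^{14-180/12}=C/\lambda_k$. These terms sum to at most $C$, and the theorem follows. □

## 4. Optimality of convergence rate

The following bound holds for all methods as defined in Section 1. A method may know $B$, $Q$, and the finite list of instances used in the proof.

**Theorem 4.1.** *There are absolute constants $Q_0,c_0>0$ with the following property. Let $Q\ge Q_0$ and $n\ge(\log Q)^2$, and let $X$ be the unit ball of $\mathbb R^n$. For every method, there are a $c$-strongly convex quadratic $f$, an oracle satisfying* (i)–(iii) *with $B=4$ and $\kappa\le Q$, and a time $1\le t\le Q$ such that*

$$\mathbb E\big[\|w_t-w^\star\|^2\big]\ge c_0\,\Lambda(Q)\,\frac{B^2}{c^2t}.$$

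*Proof.* We hide one coordinate of small curvature. Once this coordinate is revealed, the method has to identify its curvature among about $\log Q$ candidates.

*The instances.* The null instance is $f(w)=\|w\|^2/2$ with $\mathsf G(w,\xi)=w$ and $c=1$. Put

$$\varepsilon:=Q^{-1/4},\qquad\mathcal C:=\{4^j\varepsilon:j=0,1,\dots\}\cap(0,1].$$

Then $|\mathcal C|\ge(\log Q)/6$. Let $\mathbf e_i$ be the $i$th unit vector, and write $z:=\langle w,\mathbf e_i\rangle$. For $c\in\mathcal C\cup\{0\}$, define

$$f_{i,c}(w):=\frac12\|w\|^2-\frac{1-c}2z^2-\varepsilon z.$$

For $c\in\mathcal C$, this function is $c$-strongly convex with minimizer $(\varepsilon/c)\mathbf e_i\in X$. The case $c=0$ serves only as a reference.

Let $\xi=(\upsilon,\zeta)$, where $\upsilon$ is uniform on $[0,1]$ and $\zeta$ is an independent standard normal variable. With $p(z):=(z^2+\varepsilon^2)/2\in(0,1]$, set

$$\mathsf G(w,\xi):=w+\mathbf 1\{\upsilon\le p(z)\}\Big(\frac{\zeta}{\sqrt{p(z)}}-\frac{(1-c)z+\varepsilon}{p(z)}\Big)\mathbf e_i.$$

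Its mean is $\nabla f_{i,c}(w)$ and $\mathbb E\|\mathsf G-w\|^2\le5$, so (iii) holds with $B=4$. For $c\in\mathcal C$ and for the null instance, $\kappa=2/c\le Q$.

The $i$th coordinate of the answer has an atom that does not depend on $c$, and a Gaussian part of mass $p(z)$ and variance $1/p(z)$. Hence the Kullback–Leibler divergence of the answer under $(i,c)$ from the answer under $(i,0)$ is

$$p(z)\cdot\frac{(cz/p(z))^2}{2/p(z)}=\frac{c^2z^2}2.\tag{4.1}$$

Let $P\ge1$ be the least number such that

$$\mathbb E\big[\|w_t-w^\star\|^2\big]\le\frac P{c^2t}\quad(1\le t\le Q)\tag{4.2}$$

for the null instance and for all $(i,c)$ with $c\in\mathcal C$. It suffices to show that $P\ge\Lambda(Q)/C$ for large $Q$, so we may assume that $P\le\log\log Q$. Put

$$T_0:=\lfloor1/(2\varepsilon^2)\rfloor,\qquad T:=\lceil16P/\varepsilon^2\rceil\le Q.$$

*One coordinate stays hidden until time $T_0$.* Run all instances with the same seed and samples, and let $w_t^0$ be the iterates on the null instance. By (4.2),

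$$\sum_{t<T_0}\mathbb E\|w_t^0\|^2\le1+P(1+\log Q)\le n/2.$$

We can therefore fix $i$ such that $z_t^0:=\langle w_t^0,\mathbf e_i\rangle$ satisfies $\sum_{t<T_0}\mathbb E[(z_t^0)^2]\le1/2$. The event

$$\mathcal A:=\{\upsilon_t>p(z_t^0)\text{ for all }t<T_0\}$$

has probability at least $1-1/4-T_0\varepsilon^2/2\ge1/2$. On $\mathcal A$, induction shows that the first $T_0$ answers of every instance $(i,c)$, including $c=0$, equal those of the null instance.

*Little information is gained before time $T$.* Let $\nu_c$ be the law, conditional on $\mathcal A$, of the seed and the first $T$ answers under $(i,c)$. Write $z_t:=\langle w_t,\mathbf e_i\rangle$. The conditional law of the seed and the first $T_0$ answers does not depend on $c$, and the later samples are independent of $\mathcal A$.

For $c\in\mathcal C$, the chain rule, (4.1), and (4.2) thus give

$$\begin{aligned}
\mathrm{KL}(\nu_c\|\nu_0)&=\sum_{t=T_0}^{T-1}\frac{c^2}2\,\mathbb E[z_t^2\mid\mathcal A]\le\sum_{t=T_0}^{T-1}c^2\,\mathbb E[z_t^2]\\
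&\le\sum_{t=T_0}^{T-1}\Big(\frac{2P}t+2\varepsilon^2\Big)\le CP\log(2P).
\end{aligned}\tag{4.3}$$

The last step uses $T/T_0\le CP$ and $T\varepsilon^2\le CP$.

*The iterate $w_T$ identifies $c$.* The events $H_c:=\{|z_T-\varepsilon/c|\le\varepsilon/(2c)\}$, $c\in\mathcal C$, are pairwise disjoint. By (4.2) and Markov's inequality,

$$\nu_c(H_c)\ge1-\frac{8P}{T\varepsilon^2}\ge\frac12.$$

Some $c\in\mathcal C$ has $\nu_0(H_c)\le1/|\mathcal C|$. For this $c$, the data processing inequality yields

$$\mathrm{KL}(\nu_c\|\nu_0)\ge\tfrac12\log|\mathcal C|-\log2.$$

Comparison with (4.3) gives $P\log(2P)\ge(\log\log Q)/C$ for large $Q$. Hence $P\ge\Lambda(Q)/C$. □

Taking $Q=\min\{K,T\}$ in Theorem 4.1 and using Theorem 3.1 gives the exact order.

**Corollary 4.2.** *Let $K,T\ge Q_0$, and let $X$ be the unit ball in dimension $n\ge(\log\min\{K,T\})^2$. Then, up to absolute constant factors,*

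$$\inf_{\text{methods}}\ \sup_{\kappa\le K}\ \max_{1\le t\le T}\ \frac{c^2t}{B^2}\,\mathbb E\big[\|w_t-w^\star\|^2\big]\ \asymp\ \Lambda(\min\{K,T\}),$$

*where the supremum is over strongly convex instances satisfying* (i)–(iii). *By (1.1), the same holds for $(ct/B^2)\,\mathbb E[\Delta(w_t)]$.*

## 5. Conclusion

Under the oracle conditions of [13], a randomized projected method that knows only $X$ attains the $\mathcal O(t^{-1})$ rate in expectation at every iterate, in both squared distance and objective value. Not knowing $c$ costs the factor $\Lambda(\min\{\kappa,t\})$. This factor is optimal in the worst case once the dimension is at least $(\log\min\{\kappa,t\})^2$.

The absolute constant in Theorem 3.1 is very large, and we make no claim about numerical performance. Whether the factor $\Lambda$ can be reduced in fixed dimension, or for almost surely bounded oracles, is not settled here.
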